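# On Sharp Step Sizes for Common Solutions of Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ variational inequalities in a Hilbert space, with $\gamma_0$-inverse strongly monotone mappings and a common solution. We determine exactly which step sizes $\gamma$ guarantee weak convergence of the projection method with relaxation $c\in(0,1)$. For $N=1$ the condition is $\gamma<2\gamma_0/c$. For $N\ge2$ it is $\gamma<2\gamma_0/c$ together with $\gamma\le4\gamma_0$ if the projected steps are averaged, and $\gamma\le(4-2c)\gamma_0$ if they are applied cyclically. In the theorem of Alghamdi, Shahzad, and Zegeye, which also involves $L$-Lipschitz pseudocontractions ($L\ge1$), the bound $2\gamma_0$ can be raised to $(4-2/(1+\sqrt{1+L^2}))\gamma_0$ and no further. If $L\ge5$, $N\ge2$, and the weights of the projected steps converge, the best bound is $4\gamma_0$.

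## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For $A:C\to H$, the *variational inequality problem* asks for a point of
$$\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.$$
We call $A$ *$\gamma_0$-inverse strongly monotone*, where $\gamma_0>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\gamma_0\|Ax-Ay\|^2\qquad\forall x,y\in C.$$
Equivalently, $I-\gamma A$ is nonexpansive for $0\le\gamma\le2\gamma_0$. A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone. Its fixed point set is written $F(T)$.

Given $\gamma_0$-inverse strongly monotone mappings $A_1,\dots,A_N$, a step size $\gamma>0$, and weights $e_j>0$ with sum $1$, put
$$G_j=P_C(I-\gamma A_j),\qquad G=\sum_{j=1}^Ne_jG_j,\qquad\Omega=\bigcap_{j=1}^N\mathrm{VI}(C,A_j).$$

Takahashi and Toyoda [1] and Iiduka and Takahashi [2] combined one projected step with a nonexpansive mapping, obtaining weak and strong convergence, respectively. Zegeye and Shahzad [3] allowed a Lipschitz pseudocontraction. Censor, Gibali, and Reich [4] alternated projected steps for several inequalities.

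In [5], Alghamdi, Shahzad, and Zegeye treated pseudocontractions $T_1,\dots,T_M:C\to C$ with a common Lipschitz constant $L$, which we take to be at least $1$. Their algorithm starts at $x_0\in C$ and reads
$$\begin{aligned}y_n&=(1-\lambda_n)x_n+\lambda_nT_{[n]}x_n,\\ x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)(a_nx_n+b_nT_{[n]}y_n+c_nGx_n).\end{aligned}\tag{1}$$
Here $[n]=1+(n\bmod M)$, the mapping $f:C\to C$ is a contraction, and
$$\begin{gathered}a_n+b_n+c_n=1,\quad\inf b_n>0,\quad\inf c_n>0,\quad b_n+c_n\le\lambda_n\le\lambda<\frac1{1+\sqrt{1+L^2}},\\ \alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty.\end{gathered}\tag{2}$$
(They allow a further term $e_0I$ in $G$, which only transfers weight from $c_n$ to $a_n$.) Their Theorem 10 asserts strong convergence to a point of $\mathcal F=\Omega\cap\bigcap_iF(T_i)$ when $\mathcal F\ne\emptyset$ and $\gamma<2\gamma_0$.

The steps in (1) are relaxed, and relaxation is known to permit larger $\gamma$. Consider the parallel and cyclic iterations
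$$x_{n+1}=(1-c_n)x_n+c_nGx_n,\tag{3}$$
$$x_{n+1}=(1-c_n)x_n+c_nG_{j(n)}x_n,\qquad j(n)=1+(n\bmod N).\tag{4}$$
The forward–backward theory of Latafat and Patrinos [6], Giselsson [7], and Bartz, Dao, and Phan [8] covers relaxation $c$ when $\gamma<(4-2c)\gamma_0$. In that range $(1-c)I+cG_j$ is averaged, so both iterations converge. This is the largest range we know of for general inverse strongly monotone mappings.

For one inequality, Abbas and Attouch [9] treated the continuous-time version for $\gamma<4\gamma_0$, and for all $\gamma$ when the mapping is a gradient. Fukushima [10] used arbitrary $\gamma$ with a line search under strong monotonicity.

*How large can $\gamma$ be in (1), (3), and (4), and does the answer change on passing from one inequality to a finite family?*

We answer these questions by convergence theorems and matching planar counterexamples. Assuming that a common solution exists, the exact ranges are as follows. In the first three rows, $\inf c_n>0$ and $c_n\le c<1$.

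| Iteration | Exact range of $\gamma/\gamma_0$ |
|---|---|
| (3), $N=1$ | $(0,2/c)$ |
| (3), $N\ge2$ | $(0,2/c)\cap(0,4]$ |
| (4), $N\ge2$ | $(0,4-2c]$ |
| (1), all controls satisfying (2) | $(0,4-2\lambda]$ |
| (1) under (2), with $N\ge2$, $\lambda<1/6$, and $\{c_n\}$ convergent | $(0,4]$ |

The first, second, and fifth ranges contain step sizes for which a relaxed projected step can increase the distance to a solution. We therefore correct the squared distance by additional terms. The idea of using the projection inequality at two consecutive iterates comes from gap functions [10] and from the off-by-one inequalities of Lessard, Recht, and Packard [11].

## 2. Preliminaries

The first four lemmas are known.

**Lemma 1** (see [12]). *For $x\in H$ and $z\in C$, we have $z=P_Cx$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$.*

**Lemma 2** (Opial; see [12]). *Let $S\subset H$ be nonempty. If $\{\|x_n-p\|\}$ converges for every $p\in S$ and all weak cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

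**Lemma 3.** *Let $A:C\to H$ be Lipschitz and monotone, and let $\gamma>0$. Then $\mathrm{VI}(C,A)=F(P_C(I-\gamma A))$ is closed and convex. It contains every weak cluster point of a bounded sequence $\{x_n\}\subset C$ with $x_n-P_C(x_n-\gamma Ax_n)\to0$.*

*Proof.* The equality follows from Lemma 1. By Minty's lemma [13], $\mathrm{VI}(C,A)$ is the closed convex set of all $x\in C$ with $\langle Ay,y-x\rangle\ge0$ for every $y\in C$. For the given sequence, Lemma 1 yields $\liminf\langle Ax_n,y-x_n\rangle\ge0$. Monotonicity then gives $\liminf\langle Ay,y-x_n\rangle\ge0$. □

With $A=I-T$ and $\gamma=1$, Lemma 3 also applies to $F(T)$ for a Lipschitz pseudocontraction $T:C\to C$.

**Lemma 4** (see [14, 5]). *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction, $p\in F(T)$, $x\in C$, and $\lambda\in(0,1)$. Put $a=x-Tx$ and $d=x-T(x-\lambda a)$. Then*
$$2\langle d,x-p\rangle\ge\lambda\|d\|^2+\lambda(1-2\lambda-L^2\lambda^2)\|a\|^2.$$

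*Proof.* Monotonicity gives $\langle a,x-p\rangle\ge0$ and $\langle d-\lambda a,x-p-\lambda a\rangle\ge0$. Hence $\langle d,x-p\rangle\ge\lambda\langle d,a\rangle-\lambda^2\|a\|^2$. Now use $2\langle d,a\rangle=\|d\|^2+\|a\|^2-\|d-a\|^2$ and $\|d-a\|\le L\lambda\|a\|$. □

For Lemmas 5–7, fix $p\in\Omega$ and any $\kappa\ge0$ such that
$$\gamma\le2(1+\kappa)\gamma_0.$$
Put $\sigma=\kappa/(1+\kappa)$, so that $\sigma\kappa-\kappa=-\sigma$. The mapping $U_j=I-\frac\gamma{1+\kappa}A_j$ is nonexpansive, and $I-\gamma A_j=(1+\kappa)U_j-\kappa I$. In particular, $G_j$ is $(1+2\kappa)$-Lipschitz. For $x\in C$ define
$$\begin{gathered}\xi=x-p,\qquad u_j=U_jx-U_jp,\qquad z_j=G_jx-p,\qquad r_j=\xi-z_j,\qquad w_j=z_j-u_j,\\ \nu_j=(1+\kappa)u_j-\kappa\xi-z_j=-(1+\kappa)w_j-\kappa r_j,\qquad h_j=\gamma\langle A_jp,z_j\rangle,\\ \omega_j=\sigma\kappa\|r_j\|^2-(1+\kappa)\|w_j\|^2-2\sigma h_j.\end{gathered}$$

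A bar denotes the average over $j$ with weights $e_j$, so $\bar r=x-Gx$. Given a second point $x'\in C$, a prime denotes the value at $x'$, and $\Delta$ denotes the value at $x'$ minus the value at $x$. We omit the index $j$ in statements valid for each $j$.

Since $x-\gamma A_jx-G_jx=\nu_j-\gamma A_jp$, Lemma 1 with $y=p$ and with $y=G_jx'$ gives
$$0\le h\le\langle\nu,z\rangle,\qquad\langle\nu,\Delta z\rangle\le\Delta h\le\langle\nu',\Delta z\rangle.\tag{5}$$
Here $h\ge0$ because $p\in\Omega$, and the last inequality follows by exchanging $x$ and $x'$.

**Lemma 5.** *For every $x\in C$,*
$$2\langle r,\xi\rangle\ge(1-\kappa)\|r\|^2+(1+\kappa)\|w\|^2+2h,\tag{6}$$
$$(1-\sigma)\|r\|^2-2\langle r,\xi\rangle\le\omega\le\sigma\kappa\|r\|^2.\tag{7}$$
*If $0\le t\le1-\kappa$, then $D=2\langle r,\xi\rangle-t\|r\|^2$ is nonnegative and*
$$(1-t)\|r\|^2\le2D+2\|\xi\|\sqrt D.\tag{8}$$
*Consequently, if $\kappa\le1$ or $N=1$, every bounded sequence in $C$ with $x_n-Gx_n\to0$ satisfies $x_n-G_jx_n\to0$ for all $j$.*

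*Proof.* Expanding in $\xi,u,z$ gives
$$2\langle r,\xi\rangle=(1-\kappa)\|r\|^2+(1+\kappa)\|w\|^2+2\langle\nu,z\rangle+(1+\kappa)(\|\xi\|^2-\|u\|^2).$$
Thus (6) follows from (5) and $\|u\|\le\|\xi\|$. Then (7) follows from (6) and $0\le\sigma h\le h$.

By (6), $D\ge\|w\|^2$, so $\|z\|\le\|\xi\|+\sqrt D$. Inserting this into $(1-t)\|r\|^2=D+\|z\|^2-\|\xi\|^2$ proves (8).

The last assertion is trivial for $N=1$. For $\kappa\le1$, take $t=0$. The nonnegative numbers $D_j$ then have average $2\langle\bar r,\xi\rangle$, which tends to zero along the sequence, and (8) applies. □

**Lemma 6.** *For $x,x'\in C$, put*
$$s=x-x',\qquad g=(1+\kappa)\Delta u-\Delta z,\qquad Q=(1+\kappa^2)\|s\|^2-2\kappa\langle s,\Delta r\rangle-\|g\|^2.$$
*Then $Q\ge\|\Delta z\|^2$ and*
$$\Delta\omega\le2\langle w,g\rangle+Q-\|s\|^2-2\sigma\kappa\langle r,s\rangle-\sigma\|\Delta r\|^2.\tag{9}$$
*For $\kappa=1$, this implies*
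$$\Delta\omega\le\langle r,x'-p\rangle+3\|x-x'\|^2.\tag{10}$$

*Proof.* We have $\Delta r=-s-\Delta z$ and $\Delta\nu=(1+\kappa)\Delta u+\kappa s-\Delta z$. Therefore
$$Q=(1+\kappa)^2(\|s\|^2-\|\Delta u\|^2)+2\langle\Delta\nu,\Delta z\rangle+\|\Delta z\|^2\ge\|\Delta z\|^2,$$
by (5) and $\|\Delta u\|\le\|s\|$.

Next, (5) gives $-\Delta h\le\langle(1+\kappa)w+\kappa r,\Delta z\rangle$. Since $\kappa\Delta z-(1+\kappa)\Delta w=g$, it follows that
$$\Delta\omega\le2\langle w,g\rangle-2\sigma\kappa\langle r,s\rangle+\sigma\kappa\|\Delta r\|^2-(1+\kappa)\|\Delta w\|^2.$$
The last term satisfies
$$\begin{aligned}-(1+\kappa)\|\Delta w\|^2&=-\|g\|^2+\kappa(1+\kappa)\|\Delta u\|^2-\kappa\|s+\Delta r\|^2\\&\le Q-\|s\|^2-\kappa\|\Delta r\|^2,\end{aligned}$$
which proves (9).

For $\kappa=1$, substitute the definition of $Q$ in (9). By (6), $2\langle w,g\rangle-\|g\|^2\le\|w\|^2\le\langle r,\xi\rangle$. Also $-2\langle s,\Delta r\rangle-\frac12\|\Delta r\|^2\le2\|s\|^2$. These two bounds give (10). □

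**Lemma 7.** *Suppose that $\kappa\le1$ or $N=1$. Let $0<c_-\le c_+<1/(1+\kappa)$, and define*
$$\delta=c_-\Big(\frac1{(1+\kappa)c_+}-1\Big),\qquad V(x)=\|\xi\|^2+\bar\omega+(\sigma+\delta)\|\bar r\|^2.$$
*There is $K>0$, depending only on $\kappa,c_-,c_+$, such that $\frac\delta{1+\delta}\|\xi\|^2\le V(x)\le K\|\xi\|^2$ and*
$$V(x')-V(x)\le-\delta c_-\|\bar r\|^2-2\langle q,\xi\rangle+K\|q\|(\|\bar r\|+\|q\|)\tag{11}$$
*whenever $x\in C$, $c\in[c_-,c_+]$, and $x'=x-c\bar r-q\in C$.*

*Proof.* Let $W=V-\delta\|\bar r\|^2$. By (7) and convexity of the squared norm, $W\ge\|\xi-\bar r\|^2$. This gives the lower bound for $V$. The upper bound follows from (7) and $\|r_j\|\le2(1+\kappa)\|\xi\|$.

Put $\theta=(1+\kappa)c<1$ and $s=c\bar r+q$. Write $E$ for any term bounded in absolute value by $\|q\|(\|\bar r\|+\|q\|)$ times a constant depending only on $\kappa,c_\pm$. Since $\bar r=(s-q)/c$ and $\|\Delta\bar r\|\le2(1+\kappa)\|s\|$,
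$$\sigma\langle\bar r,s\rangle=\frac\kappa\theta\|s\|^2+E,\qquad\sigma\Delta\|\bar r\|^2=\frac{2\kappa}\theta\langle s,\Delta\bar r\rangle+\sigma\|\Delta\bar r\|^2+E.\tag{12}$$

The hypothesis that $\kappa\le1$ or $N=1$ ensures $(1-\kappa)\overline{\|r\|^2}\ge(1-\kappa)\|\bar r\|^2$. Thus (6) yields
$$\Delta\|\xi\|^2\le-\theta\,\overline{\|w\|^2}-\frac{1-\kappa^2}\theta\|s\|^2+\|s\|^2-2\langle q,\xi\rangle+E.$$
Combine this with the average of (9) and with (12). Using $2\langle w,g\rangle-\theta\|w\|^2\le\|g\|^2/\theta$ and $\|\Delta\bar r\|^2\le\overline{\|\Delta r\|^2}$, we obtain
$$\begin{aligned}\Delta W+2\langle q,\xi\rangle&\le\bar Q+\frac1\theta\Big(\overline{\|g\|^2}-(1+\kappa^2)\|s\|^2+2\kappa\langle s,\Delta\bar r\rangle\Big)+E\\&=-\Big(\frac1\theta-1\Big)\bar Q+E\ \le\ -\frac\delta c\|\Delta\bar z\|^2+E.\end{aligned}$$

Finally, $\bar r'+q=(1-c)\bar r-\Delta\bar z$, so convexity gives
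$$\|\bar r'\|^2\le(1-c)\|\bar r\|^2+\frac1c\|\Delta\bar z\|^2+E.$$
Adding $\delta$ times this inequality to the previous one proves (11). □

The counterexamples rest on the following computation. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 8.** *Let $\gamma=2(1+\kappa)$ with $\kappa>0$, and let $x,y\in\mathbb C$ be unit vectors at an angle $\phi\in(0,\pi/2)$. Let $A$ be the orthogonal projection onto $\mathbb R(x-y)$. Let $C$ be a closed convex cone that contains $x,y$ and lies in a closed half-plane bounded by $\mathbb Ry$. Then $A$ is $1$-inverse strongly monotone, $0\in\mathrm{VI}(C,A)$, the mapping $P_C(I-\gamma A)$ is positively homogeneous, and*
$$P_C(x-\gamma Ax)=\rho(\phi)y,\qquad\rho(\phi):=1+\kappa(1-\cos\phi).$$

*Proof.* Only the formula needs proof. Since $Ax=(x-y)/2$,
$$x-\gamma Ax=\rho(\phi)y-\kappa(x-y\cos\phi).$$
The vector $x-y\cos\phi$ is orthogonal to $y$ and has nonnegative inner product with every point of $C$. Apply Lemma 1. □

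## 3. Main Results

Fix $\gamma,\gamma_0>0$, $c\in(0,1)$, the number $N$, and the weights $e_j$. We say that (3) or (4) *always converges* if it converges weakly to a point of $\Omega$ for all $H,C,A_1,\dots,A_N$ with $\Omega\ne\emptyset$, all $x_0\in C$, and all $\{c_n\}$ with $\inf c_n>0$ and $c_n\le c$.

**Theorem 9.**

(i) *For $N=1$, iteration (3) always converges if and only if $\gamma<2\gamma_0/c$.*

(ii) *For $N\ge2$, iteration (3) always converges if and only if $\gamma<2\gamma_0/c$ and $\gamma\le4\gamma_0$.*

(iii) *For $N\ge2$, iteration (4) always converges if and only if $\gamma\le(4-2c)\gamma_0$.*

*Outside these ranges there are counterexamples in $\mathbb R^2$ with $c_n\equiv c$ and symmetric linear mappings $A_j$.*

*Proof.* Take $\kappa=\max\{0,\gamma/(2\gamma_0)-1\}$.

*Sufficiency in (i) and (ii).* For each $p\in\Omega$, apply Lemma 7 with $c_-=\inf c_n$, $c_+=c$, and $q=0$. It shows that $\{V(x_n)\}$ converges, $\{x_n\}$ is bounded, and $\sum\|x_n-Gx_n\|^2<\infty$. By Lemma 5, $x_n-G_jx_n\to0$ for every $j$. Then (7) gives $V(x_n)-\|x_n-p\|^2\to0$, so $\{\|x_n-p\|\}$ converges. Lemmas 2 and 3 finish the argument.

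*Sufficiency in (iii).* Here $c\le1-\kappa$. Let $D_n$ be the number $D$ of Lemma 5 for $t=c$, $x=x_n$, and $j=j(n)$. Then
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c_nD_n.$$
Thus $\{\|x_n-p\|\}$ converges and $D_n\to0$. By (8), $x_n-G_{j(n)}x_n\to0$, and hence $x_{n+1}-x_n\to0$. Since the $G_j$ are Lipschitz and used cyclically, $x_n-G_jx_n\to0$ for every $j$. Apply Lemmas 2 and 3.

*Necessity of $\gamma<2\gamma_0/c$.* For $C=H=\mathbb R^2$, $A_j=I/\gamma_0$, and $c_n\equiv c$, we have $x_{n+1}=(1-c\gamma/\gamma_0)x_n$, while $\Omega=\{0\}$.

In the two remaining constructions we rescale so that $\gamma_0=1$.

*Necessity of $\gamma\le4$ in (ii).* Let $\kappa>1$. The function $\rho(\phi)\sin\phi$ is continuous, vanishes at $0$, and increases on $[0,\pi/2]$. We can therefore choose small $\phi_1,\phi_2>0$ with
$$\kappa\cos\phi_1>1,\qquad\kappa\cos\phi_2>1,\qquad e_1\rho(\phi_1)\sin\phi_1=(1-e_1)\rho(\phi_2)\sin\phi_2.$$
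Let $C$ be the convex cone generated by $\mathrm e^{i\phi_1}$ and $\mathrm e^{-i\phi_2}$. Take $A_1$ from Lemma 8 with $(x,y)=(1,\mathrm e^{i\phi_1})$, and take $A_2=\dots=A_N$ with $(x,y)=(1,\mathrm e^{-i\phi_2})$. The imaginary parts in $G(1)$ cancel. Moreover,
$$\rho(\phi)\cos\phi=1+(1-\cos\phi)(\kappa\cos\phi-1),$$
so $G(1)$ is a real number $\mu_0>1$. Starting from $x_0=1$, we get
$$x_{n+1}=(1+c_n(\mu_0-1))x_n\longrightarrow\infty.\tag{13}$$

*Necessity in (iii).* Let $\kappa>1-c$, and write
$$1-c+c\rho(\phi)\mathrm e^{i\phi}=\mu\mathrm e^{i\psi},\qquad\mu>0,\quad0<\psi<\phi.\tag{14}$$
Expansion gives $\mu^2=1+c(\kappa-1+c)\phi^2+O(\phi^4)$. Fix $\phi\in(0,\pi/2)$ so small that $\mu>1$.

Let $C$ be the cone of points with argument in $[\psi-\phi,\phi]$, and take $A_1$ from Lemma 8 with $(x,y)=(1,\mathrm e^{i\phi})$. The reflection $J$ in the line $\mathbb R\mathrm e^{i\psi/2}$ preserves $C$ and exchanges $1$ and $\mathrm e^{i\psi}$. Put $A_2=JA_1J$ and $A_j=0$ for $j>2$. With $c_n\equiv c$, the first step sends $1$ to $\mu\mathrm e^{i\psi}$, and the second sends that point to $\mu^2$. Hence $x_{kN}=\mu^{2k}\to\infty$. □

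The bound $4\gamma_0$ disappears if the mappings are averaged before projecting.

**Corollary 10.** *Let $\Omega\ne\emptyset$, $A=\sum_je_jA_j$, $c\in(0,1)$, and $0<\gamma<2\gamma_0/c$. For every $x_0\in C$, the iteration $x_{n+1}=(1-c)x_n+cP_C(x_n-\gamma Ax_n)$ converges weakly to a point of $\Omega$.*

*Proof.* The mapping $A$ is $\gamma_0$-inverse strongly monotone, and $\Omega\subset\mathrm{VI}(C,A)$. Conversely, for $x\in\mathrm{VI}(C,A)$ and $p\in\Omega$,
$$0\ge\langle Ax,x-p\rangle\ge\sum_je_j\big(\gamma_0\|A_jx-A_jp\|^2+\langle A_jp,x-p\rangle\big).$$
All terms on the right are nonnegative. Thus $A_jx=A_jp$ and $\langle A_jp,x-p\rangle=0$, which gives $x\in\Omega$. Apply Theorem 9(i). □

We now include the pseudocontractions and the viscosity term.

**Theorem 11.** *Let $T_1,\dots,T_M:C\to C$ be $L$-Lipschitz pseudocontractions, let $A_1,\dots,A_N:C\to H$ be $\gamma_0$-inverse strongly monotone, and let $f:C\to C$ be a contraction with constant $\alpha<1$. Assume $\mathcal F\ne\emptyset$, conditions (2), and one of the following:*

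(i) *$\gamma\le(4-2\lambda)\gamma_0$.*

(ii) *$\gamma\le4\gamma_0$, $\lambda<1/6$, and $\{c_n\}$ converges.*

(iii) *$\gamma\sup c_n<2\gamma_0$, either $\gamma\le4\gamma_0$ or $N=1$, and $b_n\le\varepsilon_0\lambda_n$. Here $\varepsilon_0>0$ is a constant, given in the proof, that depends only on $\gamma/\gamma_0$, $\inf c_n$, and $\sup c_n$.*

*Then the sequence (1) converges strongly to the unique point $p$ with $p=P_{\mathcal F}f(p)$.*

*Proof.* The set $\mathcal F$ is closed and convex by Lemma 3, so $p$ exists and is unique by the contraction principle. Put
$$\begin{gathered}\xi_n=x_n-p,\qquad d_n=x_n-T_{[n]}y_n,\qquad\bar r_n=x_n-Gx_n,\qquad\ell_n=\|x_n-T_{[n]}x_n\|,\\ R_n=\ell_n+\|\bar r_n\|,\qquad t_n=b_nd_n+c_n\bar r_n,\qquad v_n=\alpha_n(x_n-t_n-f(x_n)).\end{gathered}$$
Then $x_{n+1}=x_n-t_n-v_n$. Since $L\lambda<1$ and $\lambda<1/2$,
$$\|d_n\|\le2\ell_n,\qquad\|t_n\|\le R_n=O(\|\xi_n\|),\qquad\|v_n\|=O(\alpha_n(1+\|\xi_n\|)).\tag{15}$$
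By Lemma 4 and (2), there is $\eta_1>0$ with
$$2b_n\langle d_n,\xi_n\rangle\ge b_n\lambda_n\|d_n\|^2+\eta_1\ell_n^2.\tag{16}$$

Write $E_n$ for terms of size $O(\|v_n\|(R_n+\|v_n\|))$. In each case we find a function $V$, bounded above and below by positive multiples of $\|x-p\|^2$, and a number $\eta>0$ such that $V_n=V(x_n)$ satisfies
$$V_{n+1}\le V_n-\eta R_n^2-2\langle v_n,\xi_n\rangle+E_n\qquad\text{for large }n.\tag{17}$$

*Case (i).* Take $\kappa=1-\lambda$ and $V=\|\xi\|^2$. By (6), $2\langle\bar r_n,\xi_n\rangle\ge\lambda\|\bar r_n\|^2$. Also
$$\|t_n\|^2=(b_n+c_n)(b_n\|d_n\|^2+c_n\|\bar r_n\|^2)-b_nc_n\|d_n-\bar r_n\|^2.$$
Together with (16) and (2), these give
$$\|t_n\|^2-2\langle t_n,\xi_n\rangle\le-\eta_1\ell_n^2-b_nc_n\|d_n-\bar r_n\|^2.$$
Since $R_n\le3\ell_n+\|d_n-\bar r_n\|$, we obtain (17).

*Case (ii).* Take $\kappa=1$ and $V=\|\xi\|^2+2\hat c\,\bar\omega$, where $\hat c\in(0,\lim c_n)$ will be chosen below. By (7), $(1-4\hat c)\|\xi\|^2\le V=O(\|\xi\|^2)$, and $\hat c<1/6$. Put
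$$s_n=t_n+v_n,\qquad q_n=s_n-\hat c\,\bar r_n=b_nd_n+(c_n-\hat c)\bar r_n+v_n.$$
Inequality (10) gives
$$V_{n+1}-V_n\le-2\langle q_n,\xi_n\rangle+2\langle q_n,s_n\rangle-(1-6\hat c)\|s_n\|^2.$$
For large $n$ we have $c_n\ge\hat c$, and therefore
$$1-6\hat c-b_n/\lambda_n\ge c_n(1/\lambda-6)\ge\eta_2:=(1/\lambda-6)\inf c_n>0.$$
Now use (16), the inequality $\langle\bar r_n,\xi_n\rangle\ge0$ from (6), and $2\langle d_n,s_n\rangle\le\lambda_n\|d_n\|^2+\|s_n\|^2/\lambda_n$. We get
$$V_{n+1}-V_n\le-\eta_1\ell_n^2-\eta_2\|t_n\|^2+2(c_n-\hat c)R_n^2-2\langle v_n,\xi_n\rangle+E_n.$$
Since $c_n\|\bar r_n\|\le\|t_n\|+\ell_n$, we have $\eta_1\ell_n^2+\eta_2\|t_n\|^2\ge2\eta R_n^2$ for some $\eta>0$ independent of $\hat c$. Choosing $\hat c>\lim c_n-\eta/2$ proves (17).

*Case (iii).* Take $\kappa=\max\{0,\gamma/(2\gamma_0)-1\}$, $c_-=\inf c_n$, and $c_+=\sup c_n$. Let $V,\delta,K$ be as in Lemma 7, and set $\varepsilon_0=(K+K^2/(2\delta c_-))^{-1}$. For $q_n=b_nd_n+v_n$, Young's inequality gives
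$$K\|q_n\|(\|\bar r_n\|+\|q_n\|)\le\tfrac12\delta c_-\|\bar r_n\|^2+\varepsilon_0^{-1}b_n^2\|d_n\|^2+E_n.$$
Since $\varepsilon_0^{-1}b_n^2\le b_n\lambda_n$, inequalities (11) and (16) imply (17).

It remains to deduce convergence from (17). We use a block version of the argument of Maingé [15]. We have
$$-\langle v_n,\xi_n\rangle\le\alpha_n\big(-(1-\alpha)\|\xi_n\|^2+\langle f(p)-p,\xi_n\rangle+R_n\|\xi_n\|\big).$$
By (15), the terms $2\alpha_nR_n\|\xi_n\|+E_n$ are at most $\frac\eta2R_n^2+O(\alpha_n^2(1+\|\xi_n\|^2))$. Thus, for some $K_1$ and all large $n$,
$$\begin{gathered}V_{n+1}\le V_n-\tfrac\eta2R_n^2+\alpha_n\beta_n,\\ \beta_n:=-(1-\alpha)\|\xi_n\|^2+2\langle f(p)-p,\xi_n\rangle+K_1\alpha_n.\end{gathered}\tag{18}$$
Choose $m_0>0$ with $(1-\alpha)\|\xi_n\|^2\ge2m_0V_n$ for all $n$. Then $\beta_n\le K_2-m_0V_n$ for some $K_2$, so $V_{n+1}\le\max\{V_n,K_2/m_0\}$ for large $n$. Hence $\{x_n\}$ and $\{\beta_n\}$ are bounded.

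Fix $\varepsilon>0$. We claim that, for all large $n$,
$$V_n\ge\varepsilon\quad\Longrightarrow\quad V_{n+M}\le V_n-m_0\varepsilon\sum_{i=0}^{M-1}\alpha_{n+i}.\tag{19}$$
Otherwise, (18) provides indices $n_k\to\infty$ with $V_{n_k}\ge\varepsilon$ and
$$\frac\eta2\sum_{i=0}^{M-1}R_{n_k+i}^2<\sum_{i=0}^{M-1}\alpha_{n_k+i}(\beta_{n_k+i}+m_0\varepsilon).\tag{20}$$
The right side tends to zero. Hence $R_{n_k+i}\to0$ and $x_{n_k+i}-x_{n_k}\to0$ for $0\le i<M$. It follows that $x_{n_k}-Gx_{n_k}\to0$ and $x_{n_k}-T_jx_{n_k}\to0$ for every $j$.

By Lemmas 5 and 3, all weak cluster points of $\{x_{n_k}\}$ lie in $\mathcal F$. Lemma 1 then gives $\limsup_k\langle f(p)-p,\xi_{n_k}\rangle\le0$, so $\limsup_k\beta_{n_k+i}\le-2m_0\varepsilon$ for $0\le i<M$. The right side of (20) is thus eventually negative. This contradiction proves (19).

By (19) and $\sum\alpha_n=\infty$, we have $V_{kM}<\varepsilon$ for infinitely many $k$. By (18), $V_{n+i}\le V_n+\varepsilon$ for $0\le i\le M$ and large $n$. Together with (19), this shows that $V_{kM}<2\varepsilon$ implies $V_{(k+1)M}<2\varepsilon$ for large $k$. Hence $\limsup V_n\le3\varepsilon$. Since $\varepsilon$ was arbitrary, $x_n\to p$. □

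Neither $4\gamma_0$ nor $(4-2\lambda)\gamma_0$ can be increased.

**Theorem 12.** *Let $L\ge1$ and $0<\lambda<1/(1+\sqrt{1+L^2})$. In each of the following situations there is a problem in $\mathbb R^2$, with nonexpansive $T_i$, symmetric linear $\gamma_0$-inverse strongly monotone $A_j$, $f=0$, and $0\in\mathcal F$, for which (1) has an orbit with $\|x_n\|\to\infty$.*

(a) *$\gamma>4\gamma_0$ and $N\ge2$. The weights $e_j$ and the controls satisfying (2) are arbitrary.*

(b) *$\gamma>(4-2\lambda)\gamma_0$ and $M,N\ge1$. Here $\lambda_n\equiv\lambda$, the sequences $\{b_n\},\{c_n\}$ are suitable periodic sequences satisfying (2), and $\{\alpha_n\}$ is any sequence allowed by (2).*

*Proof.* Assume $\gamma_0=1$, write $\gamma=2(1+\kappa)$, and take $x_0=1$. All mappings below are positively homogeneous. Thus
$$x_n=\tilde x_n\prod_{k<n}(1-\alpha_k),$$
where $\{\tilde x_n\}$ is the orbit with every $\alpha_n$ replaced by $0$. The product is $\mathrm e^{o(n)}$, so it suffices to make $\|\tilde x_n\|$ grow exponentially.

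For (a), take $T_i=I$ and use (13).

For (b), we may assume $M=N=1$, since mappings can be repeated. Take $C,A_1,\phi,\psi,\mu$ from construction (14) with $c=\lambda$. Fix $\phi'\in(\psi,\phi)$. For $m\in\mathbb N$ and $\tau\in[0,\phi']$, define the nonexpansive mapping
$$Tx=P_C(\mathrm e^{-i\vartheta}x),\qquad\vartheta=\frac\tau{m\lambda(1+\lambda)}.$$
One step dominated by $G$ will increase the norm. Then $m$ steps dominated by $T$ will rotate the point back with almost no loss. To make this precise, put
$$S_{b,c}x=(1-b-c)x+bT((1-\lambda)x+\lambda Tx)+cGx,$$
$$\Phi(\varepsilon,\tau)=S_{\lambda-\varepsilon,\varepsilon}^{\,m}\,S_{\varepsilon,\lambda-\varepsilon}(1).$$
For fixed $m$, the function $\Phi$ is continuous on $[0,\lambda]\times[0,\phi']$.

By (14), $S_{0,\lambda}(1)=\mu\mathrm e^{i\psi}$. As long as the projections in $T$ are inactive, $S_{\lambda,0}$ acts as multiplication by
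$$\chi=1-\lambda+\lambda\mathrm e^{-i\vartheta}(1-\lambda+\lambda\mathrm e^{-i\vartheta})=1-i\tau/m+O(m^{-2}).$$
We have $\chi^k=\mathrm e^{-ik\tau/m}+O(1/m)$, uniformly in $\tau$ and $0\le k\le m$. The points $\mu\mathrm e^{i(\psi-k\tau/m)}$ lie on a fixed compact arc in the interior of $C$. So for large $m$ the projections are indeed inactive, and
$$\Phi(0,\tau)=\mu\mathrm e^{i(\psi-\tau)}+O(1/m)\qquad\text{uniformly in }\tau.$$

Fix $m$ large, and then $\varepsilon\in(0,\lambda)$ small, so that $|\Phi(\varepsilon,\tau)|>1$ and $\operatorname{Re}\Phi(\varepsilon,\tau)>0$ for all $\tau$, and
$$\operatorname{Im}\Phi(\varepsilon,0)>0>\operatorname{Im}\Phi(\varepsilon,\phi').$$
By the intermediate value theorem, $\Phi(\varepsilon,\tau)$ is a real number $\mu_1>1$ for some $\tau$.

Let $(b_n,c_n)=(\varepsilon,\lambda-\varepsilon)$ when $m+1$ divides $n$, and $(b_n,c_n)=(\lambda-\varepsilon,\varepsilon)$ otherwise. With $a_n=1-\lambda$, conditions (2) hold. Moreover, $\tilde x_{n+m+1}=\mu_1\tilde x_n\ne0$ for all $n$. □

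Letting $\lambda$ range over all values allowed by (2) gives the best constant for the original theorem.

**Corollary 13.** *Let $L\ge1$. With its other hypotheses unchanged, the conclusion of [5, Theorem 10] holds for all admissible data if and only if*
$$\gamma\le\Big(4-\frac2{1+\sqrt{1+L^2}}\Big)\gamma_0.$$
*The largest constant valid for all $L\ge1$ is $6-2\sqrt2\approx3.17$. If $L\ge5$, $N\ge2$, and $\{c_n\}$ is required to converge, the exact condition is $\gamma\le4\gamma_0$.*

*Proof.* The first two assertions follow from Theorems 11(i) and 12(b). For $L\ge5$, conditions (2) force $\lambda<1/6$, so Theorems 11(ii) and 12(a) give the third. □

The proof of Theorem 9 extends to proximal mappings, and hence to inequalities posed on different sets.

**Theorem 14.** *Let $\varphi_j:H\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous, and let $A_j:H\to H$ be $\gamma_0$-inverse strongly monotone. Theorem 9 remains true for this class of problems, with $x_0\in H$ and*
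$$G_j=\operatorname{prox}_{\gamma\varphi_j}(I-\gamma A_j),\qquad\Omega=\bigcap_j(\partial\varphi_j+A_j)^{-1}(0)\ne\emptyset.$$

*Proof.* Indicator functions give necessity. For sufficiency, take $C=H$ and redefine
$$h_j=\gamma\big(\varphi_j(G_jx)-\varphi_j(p)+\langle A_jp,z_j\rangle\big).$$
The inclusions $-A_jp\in\partial\varphi_j(p)$ and $\nu_j-\gamma A_jp\in\gamma\partial\varphi_j(G_jx)$ give (5). Proximal mappings are nonexpansive, so Lemmas 5–7 hold with the same proofs. In place of Lemma 3, use
$$\gamma^{-1}r_j-A_jx+A_jG_jx\in(\partial\varphi_j+A_j)(G_jx)$$
and the weak–strong sequential closedness of the graph of the maximal monotone operator $\partial\varphi_j+A_j$ (see [12]). □

## 4. Numerical Example

**Example 15.** Let $C=\{(s,t)\in\mathbb R^2:|t|\le3s/4\}$, $e_1=e_2=1/2$, and
$$A_1=\frac1{10}\begin{pmatrix}1&-3\\-3&9\end{pmatrix},\qquad A_2=\frac1{10}\begin{pmatrix}1&3\\3&9\end{pmatrix}.$$
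Then $\gamma_0=1$ and $\Omega=\{0\}$. For $\gamma>2$, Lemma 8 with $\cos\phi=4/5$ gives
$$G(1,0)=\frac{16+2\gamma}{25}\,(1,0).$$
Take $c_n\equiv1/4$ and $x_0=(1,0)$. For $\gamma=4$, $4.5$, and $5$, each step of (3) multiplies the iterate by $0.99$, $1$, and $1.01$, respectively.

Table 1: Values of $\|x_n\|$.

| $n$ | $\gamma=4$ | $\gamma=4.5$ | $\gamma=5$ |
|---|---|---|---|
| 0 | 1 | 1 | 1 |
| 100 | 0.366 | 1 | 2.70 |
| 500 | $6.57\times10^{-3}$ | 1 | 145 |
| 1000 | $4.32\times10^{-5}$ | 1 | $2.10\times10^4$ |

By Theorem 9(i), all three step sizes solve either inequality alone. For the pair, $G$ has fixed points outside $\Omega$ at $\gamma=4.5$, and the orbit is unbounded at $\gamma=5$. Narrower cones bring this failure arbitrarily close to $\gamma=4$.

**Remark 16.** Apart from its endpoint, sufficiency in Theorem 9(iii) follows from the averagedness theory in [6–8], and Theorem 11(i) rests on the same estimate. The main contributions here are convergence beyond that range, in Theorems 9(i)–(ii), 11(ii)–(iii), and 14, and the cone constructions showing where convergence ends.

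**Remark 17.** Suppose that $N\ge2$, $\lambda\ge1/6$, and $\{c_n\}$ is required to converge, with $\{b_n\}$ restricted only by (2). Our results then place the best bound for (1) between $(4-2\lambda)\gamma_0$ and $4\gamma_0$. We have not determined its value in this case.
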